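# $\varepsilon$-OPTIMAL DISTANCE GEOMETRY ON THE LINE: NP-HARDNESS VIA GRAPH COLORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moré and Wu showed that it is NP-hard to place points on a line so that prescribed distances are met to within a small tolerance $\varepsilon$. We give a direct proof from graph 3-coloring that needs only the triangle inequality on paths of two links. The proof uses the distances 1 and 3, and holds for every $\varepsilon<1/3$, whether fixed or decreasing with the size of the problem. It also applies to relative errors below $1/4$. If the distances are allowed to equal $3\varepsilon$, no construction is needed, because the problem is then the 3-coloring problem itself.

## 1 Introduction

In a distance geometry problem one tries to recover the positions of the atoms in a molecule from some of the distances between them. The theory and its applications are surveyed by Liberti, Lavor, Maculan, and Mucherino [6].

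The data are a set $\mathcal S$ of pairs of atoms and a distance $\delta_{i,j}>0$ for each pair in $\mathcal S$. We work on the line. Positions $x_1,\ldots,x_m\in\mathbb R$, not necessarily distinct, form an *$\varepsilon$-optimal solution* if

$$\bigl|\,|x_i-x_j|-\delta_{i,j}\bigr|\le\varepsilon,\qquad (i,j)\in\mathcal S. \tag{1.1}$$

The solution is *exact* if (1.1) holds with $\varepsilon=0$.

Saxe [8] and Yemini [11] proved that the exact problem is NP-hard by a reduction from set partition. Moré and Wu [7, Theorem 2.2] extended this result to (1.1). Their setting has positive integer distances, $n+1$ atoms, and a tolerance with $n\varepsilon<\frac12$. They introduce an approximate version of set partition, prove that it is NP-hard, and reduce it to a distance geometry problem on a ring of atoms.

Saxe [8, 9] also gave a reduction from 3-satisfiability that uses only the distances 1 and 2, and tolerates relative errors below $1/8$. We rely on the recent account of this work by Kupperschmitt and Liberti [5].

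We prove the theorem of Moré and Wu by reading the position of an atom as a color. The connection between colors and distances on the line is known. Bodirsky, Dalmau, Martin, Mottet, and Pinsker [1, Section 1] observe that labeling a graph with integers so that neighbors differ by 1 or 2 is the 3-coloring problem. Periodic colorings of the line by intervals appear in Eggleton, Erdős, and Skilton [2], and in the theory of circular colorings (see Zhu [12]). Reductions from 3-coloring to other embedding problems were given by Fellows et al. [3] and Tikhomirov [10]. The use of a reference atom to confine other atoms to a few positions is taken from Saxe [8]. Our contribution is to combine these ideas into a short proof for (1.1).

The only result that we assume is the following (Garey and Johnson [4, Problem GT4]): *it is NP-complete to decide whether a graph is 3-colorable*, that is, whether its vertices can be assigned three colors so that adjacent vertices have different colors.

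Section 2 proves the theorem at full strength, with integer distances and arbitrarily small $\varepsilon$. Section 3 gives an independent and still shorter proof for distances equal to $3\varepsilon$. Section 4 compares these proofs with the earlier ones.

## 2 Integer Distances

We join atoms $i$ and $j$ by an *$(a,b)$-hinge* when we add a new atom $k$ with $\delta_{i,k}=a$ and $\delta_{k,j}=b$. The new atom can be placed exactly whenever $x_j-x_i=\pm a\pm b$ for some choice of the two signs: take $x_k=x_i\pm a$, with the first sign.

**Theorem 2.1** *For $0\le\varepsilon<\frac13$, it is NP-hard to decide whether a distance geometry problem in $\mathbb R$ with distances in $\{1,3\}$ has an $\varepsilon$-optimal solution. One reduction works for all such $\varepsilon$.*

**Proof.** Given a graph $G$, take an atom for each vertex and one further atom $0$. Join $0$ to each vertex by a $(1,1)$-hinge, and join the ends of each edge by a $(3,1)$-hinge.

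If $G$ has a 3-coloring with colors $c_i\in\{-2,0,2\}$, set $x_0=0$ and $x_i=c_i$. Every color has the form $\pm1\pm1$, and every difference of distinct colors has the form $\pm3\pm1$. Hence these positions extend to an exact solution.

Conversely, take an $\varepsilon$-optimal solution, translated so that $x_0=0$. Each vertex $i$ is reached from $0$ by two steps that are each within $\varepsilon$ of $\pm1$, so $|x_i-c_i|\le2\varepsilon$ for some $c_i\in\{-2,0,2\}$. If $i$ and $j$ are adjacent, their hinge gives

$$|c_i-c_j|\ \ge\ |x_i-x_j|-4\varepsilon\ \ge\ (3-\varepsilon)-(1+\varepsilon)-4\varepsilon\ =\ 2-6\varepsilon\ >\ 0. \tag{2.1}$$

Thus the $c_i$ form a 3-coloring of $G$. ∎

For a nonempty graph $G=(V,E)$, the instance has $m=1+2|V|+|E|\ge3$ atoms and is built in polynomial time. It does not depend on $\varepsilon$, so the tolerance may be fixed, may be part of the input, or may decrease with $m$ at any rate. In particular, the condition $(m-1)\varepsilon<\frac12$ of Moré and Wu implies $\varepsilon<\frac14$, and so Theorem 2.1 covers their whole range. Since the distances are bounded, the problem is NP-hard in the strong sense.

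A fixed tolerance $\varepsilon\ge\frac13$ is handled by a change of units. Multiply all distances by an integer $M>3\varepsilon$. An $\varepsilon$-optimal solution of the new problem is then $M$ times an $(\varepsilon/M)$-optimal solution of the old one.

We record two further consequences of the proof. The first is that the search for an approximate solution remains hard when the data are known to be consistent.

**Corollary 2.2** *Let $0\le\varepsilon<\frac13$. Suppose that a polynomial-time algorithm returns a rational $\varepsilon$-optimal solution for every problem in $\mathbb R$ that has distances in $\{1,3\}$ and an exact solution. Then $\mathrm P=\mathrm{NP}$.*

**Proof.** Run the algorithm, up to its time bound, on the instance built from $G$. If it returns positions, round $x_i-x_0$ to a nearest point of $\{-2,0,2\}$ for each vertex $i$. Accept exactly when this produces a 3-coloring.

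If $G$ is 3-colorable, the instance has an exact solution, so the algorithm returns an $\varepsilon$-optimal one. Since $2\varepsilon<1$, rounding recovers the colors in (2.1), and we accept. If $G$ is not 3-colorable, we cannot accept. ∎

The second consequence concerns the relative error used by Saxe,

$$\bigl|\,|x_i-x_j|-\delta_{i,j}\bigr|\le\varepsilon\,\delta_{i,j},\qquad (i,j)\in\mathcal S. \tag{2.2}$$

**Corollary 2.3** *For $0\le\varepsilon<\frac14$ and distances in $\{1,3\}$, it is NP-hard to decide whether (2.2) has a solution in $\mathbb R$.*

**Proof.** The only change in the proof of Theorem 2.1 is that $3-\varepsilon$ becomes $3-3\varepsilon$ in (2.1). The lower bound is then $2-8\varepsilon>0$. ∎

## 3 Equal Distances

The hinges in Section 2 give a pair of atoms a choice of separations, however small $\varepsilon$ may be. When the distances are proportional to $\varepsilon$, the tolerance already supplies this choice, and the graph can be used as it stands.

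**Theorem 3.1** *Let $\varepsilon>0$, and let $\delta_{i,j}=3\varepsilon$ for all $(i,j)\in\mathcal S$. There is an $\varepsilon$-optimal solution in $\mathbb R$ if and only if the graph with edge set $\mathcal S$ is 3-colorable.*

**Proof.** With $y_i=x_i/(2\varepsilon)$, condition (1.1) reads $1\le|y_i-y_j|\le2$. A 3-coloring with colors $0,1,2$ satisfies this condition. Conversely, $y_j+1\le y_i\le y_j+2$ implies $\lfloor y_i\rfloor-\lfloor y_j\rfloor\in\{1,2\}$, so $\lfloor y_i\rfloor \bmod 3$ is a 3-coloring. ∎

Hence (1.1) is NP-hard for every rational $\varepsilon>0$, even with all distances equal. This proves the statement of [7, Theorem 2.2] as it is worded, and the choice $\varepsilon=\frac13$ does so with integer distances. The tolerance here is always a third of the distance, however. Integer distances combined with a small tolerance are covered by Theorem 2.1.

## 4 Comparison with Earlier Proofs

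The simplest earlier proof that we know is the ring argument of [7, 8], with the intermediate problem of [7] removed. Given positive integers $a_1,\ldots,a_n$, with $n\ge3$, form a ring of $n$ atoms with these consecutive distances. A partition into two sets of equal sum gives signs $s_i$ with $\sum s_ia_i=0$, and the partial sums are an exact solution. Conversely, let $s_i$ be the direction of the $i$-th step in an $\varepsilon$-optimal solution. Adding the errors around the ring gives $|\sum s_ia_i|\le n\varepsilon$. This sum is an integer, so it vanishes if $n\varepsilon<1$.

In this compressed form the ring argument is about as long as the proof of Theorem 2.1, and only the proof of Theorem 3.1 is shorter. The simplification in Theorem 2.1 is that the argument is local. No errors accumulate over the instance, no integrality argument is needed to remove them, and the tolerance does not have to be matched to the number of atoms. The one estimate, (2.1), involves six atoms.

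The same feature makes the conclusion stronger. The ring argument needs superpolynomially large distances, since set partition has a pseudo-polynomial algorithm [4], and so it gives neither strong NP-hardness nor Corollary 2.3. It does show hardness when $\mathcal S$ is a single cycle. That restriction is not part of the statement in [7], and our proofs do not give it.

For bounded distances and a fixed tolerance, the closest earlier proof is Saxe's reduction from 3-satisfiability. As presented in [5], it uses a gadget for the literals and a gadget with eight new atoms for each clause. The clause gadget is checked by intersecting four sets of possible positions and by tabulating seven placements. A separate rounding argument on cycles then treats approximate solutions. In Section 2, two hinges and one inequality replace these steps. With distances $\{1,3\}$ in place of $\{1,2\}$, the bound on the relative error rises from $1/8$ to $1/4$.
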